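# Testing k-wise Independence for Every k: Sublinear Sample Bounds over Bounded Alphabets and a Lower Bound beyond the Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to test whether a distribution over $\Sigma_1\times\cdots\times\Sigma_n$, a domain of size $N$, is $k$-wise independent or $\epsilon$-far from it. Earlier general bounds grow at least as fast as the number of Fourier coefficients of weight at most $k$, so they cease to be sublinear for large $k$.

For alphabets of bounded size, we show that the sample complexity is sublinear for every $k$. If the marginals are bounded away from zero, then $O(N^{1-c}/\epsilon^3)$ samples suffice for a constant $c>0$, even when the marginals are unknown. With no assumption on the marginals, $O(N^{1-c/\ln(n/\epsilon)}/\epsilon^3)$ samples suffice. These bounds concern samples, not running time.

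We also determine the optimal exponent for uniform $k$-wise independence of $n$ bits, when $k/n\to\alpha\ge0.786$ and $\epsilon$ decays superpolynomially but subexponentially in $n$. It is $\max\{1/2,H(\alpha)\}$, where $H$ is the binary entropy. At this accuracy some values of $k$ require $N^{3/4-o(1)}$ samples, whereas full uniformity requires only $N^{1/2+o(1)}$. The main tools are a covering bound proved with complex noise operators and a moment-matching argument for Gaussian polynomials.

## 1 Introduction

A distribution on $N$ points can be learned from $O(N/\epsilon^2)$ samples, after which any of its properties can be checked. The first question about a property is therefore whether it can be tested with far fewer samples than that. We consider this question for $k$-wise independence, with no restriction on $k$.

**The k-wise Independent Distributions.** Let $\Omega=\Sigma_1\times\cdots\times\Sigma_n$ and $N=|\Omega|$. A distribution over $\Omega$ is *$k$-wise independent* if any $k$ of its coordinates are mutually independent. It is *$k$-wise uniform* if, in addition, each coordinate is uniform. A tester receives independent samples of $D$. With probability at least $2/3$, it must accept if $D$ has the property and reject if $D$ is at statistical distance more than $\epsilon$ from the property.

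Alon et al. [2] tested $k$-wise uniformity of bits with $\tilde O(n^k/\epsilon^2)$ samples for constant $k$. O'Donnell and Zhao [14] removed the logarithmic factors. Rubinfeld and Xie [16] treated general product spaces and unknown marginals. Their testers are sublinear for constant $k$ and marginals bounded away from zero, and they asked how very small marginals should be handled.

For $k\ge2$, all these bounds are at least of the order of the number of Fourier coefficients of weight at most $k$. Over bits, that number is $\Omega(N)$ once $k\ge n/2$. Yet at $k=n$ the problem is uniformity testing, which takes $\Theta(\sqrt N/\epsilon^2)$ samples [15, 8].

The lower bounds of [2, 14] use the uniform distribution as the yes-instance, so they cannot exceed this square root. These results leave open whether some intermediate $k$ is as hard as learning. They also leave open whether any $k$ is harder than uniformity testing.

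### 1.1 Our Results

Our first result shows that over bounded alphabets no value of $k$ is as hard as learning.

**Theorem 1.1 (First Main Theorem).** *For every $q\ge2$ there is $c=c(q)>0$ with the following property. Let $2\le|\Sigma_i|\le q$ for all $i$, let $1\le k\le n$, and let $\epsilon,p\in(0,1/2]$.*

*(a) There is a tester using*
$$O_q\big(N^{1-c/\ln(1/p)}/\epsilon^3\big)$$
*samples that accepts every $k$-wise independent distribution whose marginal probabilities are all at least $p$, and rejects every distribution that is $\epsilon$-far from $k$-wise independence. The same bound holds for testing $k$-wise independence with prescribed marginals that are all at least $p$. In particular, it holds for $k$-wise uniformity with $p=1/q$.*

*(b) With no assumption on the marginals, $k$-wise independence can be tested with*
$$O_q\big(N^{1-c/\ln(n/\epsilon)}/\epsilon^3\big)$$
*samples.*

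For fixed $q$ and $\epsilon$, part (b) saves a factor $e^{\Omega(n/\log n)}$ over learning. Our constant $c$ is very small, and we make no claim of sublinear running time.

Our second result gives matching exponents for a range of large $k$.

**Theorem 1.2 (Second Main Theorem).** *Let $\Omega=\{0,1\}^n$ and $B=\sum_{j>k}\binom nj$, and suppose that $B\le N^{3/4}$.*

*(a) $k$-wise uniformity can be tested with $O((\sqrt N+B)/\epsilon^2)$ samples.*

*(b) Fix $\delta\in(0,1)$. If $n$ is large enough and $\epsilon\le n^{-20/\delta}$, then $\Omega(\sqrt N+B^{1-\delta})$ samples are necessary. This holds even for a tester that need only accept $k$-wise uniform distributions and reject those $\epsilon$-far from all $k$-wise independent distributions.*

Let $\alpha_0\approx0.7855$ be the solution of $H(\alpha_0)=3/4$ in $(1/2,1)$.

**Corollary 1.3.** *Suppose that $k/n\to\alpha$, and that $\epsilon=n^{-\omega(1)}$ and $\epsilon=2^{-o(n)}$. If $\alpha>\alpha_0$, the sample complexity of testing $k$-wise uniformity of $n$ bits is*
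$$N^{\max\{1/2,\,H(\alpha)\}+o(1)}.$$
*If $0<\alpha\le\alpha_0$, it is at least $N^{3\alpha/(4\alpha_0)-o(1)}$.*

As $\alpha$ decreases from $1$, the exponent stays at $1/2$ until $\alpha\approx0.89$ and then rises to $3/4$. It exceeds $1/2$ throughout $0.524\le\alpha\le0.889$. By Theorem 1.1 it is always bounded away from $1$. We do not determine the exponent for $\alpha<\alpha_0$, and we prove no lower bound beyond $\sqrt N$ for constant $\epsilon$.

### 1.2 Techniques

**Previous Techniques.** The testers of [2, 14, 16] rest on robust characterizations, going back to [4], that bound the distance to $k$-wise independence by the low-weight Fourier coefficients. For large $k$ such bounds must lose exponential factors. Indeed, Section 5 constructs distributions at inverse polynomial distance whose low-weight coefficients have exponentially small $\ell_2$ norm.

**Upper Bound.** By duality, distance from $k$-wise independence is witnessed by a non-negative function of degree $k$ and mean at most $1$. We approximate the witness within $\tau$, in the maximum norm, by a member of a fixed net. The difference has low degree and moderate $\ell_2$ norm, so a collision test controls it. The net members are truncated near height $\tau$ and estimated from the samples.

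This costs about $\tau$ times the logarithm of the size of the net. The obvious net has logarithmic size about $N/\tau$, which gives no saving. Our main technical step improves this by an exponential factor. The improvement holds even when the functions of degree $k$ form a subspace of almost full dimension.

**Lower Bound.** We start with a random Gaussian perturbation of the uniform density that involves only characters of weight above $k$. We plant rare deep negative values in it while preserving many moments. Every nearby $k$-wise uniform signed measure is then negative somewhere. A sparse random patch, too small for a collision test to see, restores non-negativity.

### 1.3 Other Related Research

Duality between bounded independence and sandwiching polynomials appears in Bazzi [6], and it is applied to the distance problem in [14]. Our collision statistic is a variant of those in [8, 14]. The tester for very large $k$ follows the learn-then-test approach of [1].

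Eskenazis and Ivanisvili [10] combine complex noise operators with potential theory to prove polynomial inequalities on the cube. Moment matching is a standard source of sample lower bounds [18, 19].

Further closeness theorems for non-uniform marginals were recently obtained for refuting random constraint satisfaction problems [5, 7]. Quantum testers for constant $k$ appear in [12].

### 1.4 Organization

Section 2 collects notation and basic testers. Section 3 proves the covering bound, and Section 4 deduces Theorem 1.1. Section 5 proves Theorem 1.2 and Corollary 1.3.

## 2 Preliminaries

Write $q_i=|\Sigma_i|$. Expectations $\mathbf E$, inner products and norms of functions on $\Omega$ refer to the uniform distribution unless another is indicated. The *density* of $D$ is $\varphi=ND$. Statistical distance is denoted by $\Delta$. A *$\tau$-net* of a class of functions is a subclass that approximates every member within $\tau$ in the maximum norm.

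Let $\mathcal F_k$ be the span of the real functions that depend on at most $k$ coordinates. Equivalently, it consists of the real functions whose Fourier coefficients vanish above weight $k$. Let $\Pi$ be the orthogonal projection onto $\mathcal F_k$, and put
$$\mathcal V=\mathcal F_k^\perp,\qquad B=\dim\mathcal V,\qquad k^*=\sum_i(1-1/q_i)\ge n/2.$$
The weight of a random character is a sum of independent Bernoulli variables and has mean $k^*$. By Hoeffding's inequality,
$$\dim\mathcal F_k\le Ne^{-2\gamma^2n}\ \text{ if }k\le k^*-\gamma n,\qquad B\le Ne^{-2\gamma^2n}\ \text{ if }k\ge k^*+\gamma n.\tag{1}$$

### 2.1 The k-wise Independent Distributions

For a product distribution $\mu$, let $\mathcal D_k(\mu)$ be the set of $k$-wise independent distributions with the marginals of $\mu$. Let $\mathcal D_k$ be the union of these sets. If $\mu$ has density $\psi$, then $D\in\mathcal D_k(\mu)$ exactly when $\Pi\varphi=\Pi\psi$. Define
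$$\mathcal K_\mu=\{f\in\mathcal F_k: f\ge0,\ \mathbf E_\mu f\le1\}.$$
We write $\mathcal K$ for this set when $\mu$ is uniform.

**Lemma 2.1.** $\displaystyle\Delta(D,\mathcal D_k(\mu))=\max_{f\in\mathcal K_\mu}\big(\mathbf E_D\min(f,1)-\mathbf E_\mu f\big)$.

*Proof.* By the minimax theorem, the distance is the maximum over $w:\Omega\to[0,1]$ of
$$\mathbf E_Dw-\max_{D'\in\mathcal D_k(\mu)}\mathbf E_{D'}w.$$
By linear programming duality, the inner maximum equals $\min\{\mathbf E_\mu f:f\in\mathcal F_k,\ f\ge w\}$. For a given $f\ge0$, the best $w$ is $\min(f,1)$. Functions with $\mathbf E_\mu f>1$ give negative values and may be omitted. □

**Lemma 2.2.** *If $D\in\mathcal D_k(\nu)$, then $\Delta(D,\mathcal D_k(\mu))\le\sum_i\Delta(\nu_i,\mu_i)$.*

*Proof.* Pass the coordinates through independent channels given by optimal couplings of $\nu_i$ with $\mu_i$. This preserves $k$-wise independence, and it changes coordinate $i$ with probability $\Delta(\nu_i,\mu_i)$. □

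### 2.2 Some Standard Facts

A class of functions *$\sigma$-shatters* $X\subseteq\Omega$ if there are levels $(\ell_x)_{x\in X}$ with the following property. For every $\xi\in\{\pm1\}^X$, some $f$ in the class satisfies $\xi_x(f(x)-\ell_x)\ge\sigma$ for all $x\in X$.

**Fact 2.3** ([3]). *Let $0<\tau\le N$. A class of functions $\Omega\to[0,N]$ that $(\tau/8)$-shatters no set of more than $d$ points has a $\tau$-net of size at most $\exp(O((d+1)\log^2(2N^2/\tau)))$.*

**Fact 2.4** (see [9]). *(i) The sets $\{f>0\}$, for $f$ in a $d$-dimensional space of functions, have VC dimension at most $d$. From $m$ samples, the largest error in their empirical probabilities has expectation $O(\sqrt{d/m})$.*

*(ii) (Sauer–Shelah) A family of more than $\sum_{j\le d}\binom{|X|}{j}$ sign patterns on $X$ realizes every pattern on some set of $d+1$ points.*

Let $E_i$ denote averaging over coordinate $i$.

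**Fact 2.5** (hypercontractivity; see [13, Chapter 10]). *There is $\zeta=\zeta(q)\in(0,1/2)$ such that the following holds. If $S=\bigotimes_i(\rho_iI+(1-\rho_i)E_i)$, where $q_i\le q$ and $0\le\rho_i\le1-1/(2q)$, then every $X\subseteq\Omega$ satisfies*
$$\|S\mathbf 1_X\|_2\le(|X|/N)^{1/2+\zeta}.$$

**Fact 2.6** (matrix Chernoff bound [17]). *Let $A$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $1$. If $\|\mathbf EA\|\le1$, then $\Pr[\|A\|\ge s]\le d(e/s)^s$ for $s\ge e$.*

### 2.3 Three Basic Testers

Each guarantee in this subsection holds with probability at least $0.95$.

**Lemma 2.7 (Plug-in test).** *Let $\widehat D$ be the empirical distribution, and accept when $\Delta(\widehat D,\mathcal D_k(\mu))\le\epsilon/2$. Given at least $C/\epsilon^2$ samples, for an absolute constant $C$, this test rejects if $\Delta(D,\mathcal D_k(\mu))>\epsilon$.*

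*Suppose instead that $\Delta(D,\mathcal D_k(\mu))\le\epsilon/4$. Then $O(\dim\mathcal F_k/\epsilon^2)$ samples suffice for the test to accept. So do $O(|T|/\epsilon^2)$ samples, if $D(T)\ge1-\epsilon/200$ for some $T\subseteq\Omega$.*

*Proof.* For rejection, apply Hoeffding's inequality to $\min(f,1)$, where $f$ is optimal for $D$ in Lemma 2.1.

For acceptance, write $\min(f,1)=\int_0^1\mathbf 1[f>s]\,ds$. Since $\mathcal F_k$ contains the constants, Fact 2.4(i) controls the empirical error uniformly over $f\in\mathcal K_\mu$. This gives the first bound. The second follows from $\mathbf E\,\Delta(\widehat D,D)\le\sqrt{|T|/m}+D(\Omega\setminus T)$ and Markov's inequality. □

**Lemma 2.8 (Collision test).** *Given a function $\psi$, a number $b\ge1$ and $\rho\in(0,1]$, there is a test using $O(\sqrt N\,b/\rho^2)$ samples that*

- *accepts if $\|\varphi\|_2\le b$ and $\|\Pi(\varphi-\psi)\|_2\le\rho/2$;*
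- *rejects if $\|\Pi(\varphi-\psi)\|_2>\rho$.*

*Proof.* Let $\widehat\varphi_1,\widehat\varphi_2$ be the empirical densities of two independent batches of $m$ samples. For an orthogonal projection $P$, the statistic
$$Z=\langle P(\widehat\varphi_1-\psi),P(\widehat\varphi_2-\psi)\rangle$$
has mean $W=\|P(\varphi-\psi)\|_2^2$.

The covariance operator of the density of a single sample is dominated by multiplication by $\varphi$. That operator has Hilbert–Schmidt norm $\sqrt N\|\varphi\|_2$. Hence
$$\operatorname{Var}Z\le\frac{2\sqrt N\|\varphi\|_2W}{m}+\frac{N\|\varphi\|_2^2}{m^2}.$$

First apply this with $P=I$ and with $0$ in place of $\psi$. Since $\|\varphi\|_2\ge1$, we can estimate $\|\varphi\|_2^2$ within a factor $2$ from $O(\sqrt N)$ samples. Reject if the estimate exceeds $2b^2$.

Otherwise $\|\varphi\|_2\le2b$. Take fresh samples, use $P=\Pi$, and accept when $Z\le\rho^2/2$. Chebyshev's inequality gives both guarantees. □

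**Lemma 2.9 (Test for large k).** *Let $\mu$ have density $\psi$, and let $\rho\le\epsilon/4$. There is a test using $O(\sqrt N\,b/\rho^2+(B+1)/\epsilon^2)$ samples that rejects if $\Delta(D,\mathcal D_k(\mu))>\epsilon$. It accepts if this distance is at most $\epsilon/4$ and the acceptance conditions of Lemma 2.8 hold.*

*Proof.* Run the collision test with error probability $0.01$, and reject if it rejects. Then form
$$\widetilde\varphi=\Pi\psi+(I-\Pi)\widehat\varphi$$
from $m$ fresh samples.

The projection onto $\mathcal V$ of the density of a point mass has squared norm $B$. Therefore $\mathbf E\|(I-\Pi)(\widehat\varphi-\varphi)\|_2^2\le B/m$. If $\|\Pi(\varphi-\psi)\|_2\le\rho$ and $m\ge1600(B+1)/\epsilon^2$, then $\|\widetilde\varphi-\varphi\|_1\le\epsilon/2$ with probability $0.99$. Accept when $\widetilde\varphi$ is within $L_1$ distance $\epsilon$ of the density of a member of $\mathcal D_k(\mu)$. □

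## 3 A Small Net for Non-negative Functions of Low Degree

By (1), dimension counting gives an exponential saving except when $k$ is close to $k^*$. The following theorem handles that range. Set
$$r=\zeta/4800,\qquad\gamma=r^2/2,\qquad\tau=e^{n/50}.$$

**Theorem 3.1.** *If $n\ge n_0(q)$ and $k\le k^*+\gamma n$, then $\mathcal K$ has a $\tau$-net of size at most $\exp(e^{-\gamma n}N/\tau)$.*

We first show that a function of low degree and controlled size cannot follow arbitrary signs on a sparse set. Put $K=\tau e^{3\gamma n}$.

**Lemma 3.2.** *Let $k\le k^*+\gamma n$, and let $X\subseteq\Omega$ satisfy $0<|X|\le N/\tau$. There is $\xi\in\{\pm1\}^X$ such that every $f\in\mathcal F_k$ with $\|f\|_1\le2$ and $\|f\|_\infty\le2K$ satisfies*
$$\Big|\frac1N\sum_{x\in X}\xi_xf(x)\Big|\le O_q(\sqrt n)\,e^{-3\gamma n}.$$

*Proof.* For $z\in\mathbb C$, let $T_z=\bigotimes_i(zI+(1-z)E_i)$. This symmetric matrix multiplies a character of weight $j$ by $z^j$. We work on the circle $|z|=e^{-r}$.

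*Squaring the kernel.* The $i$th factor of $T_z$ has diagonal entries $(1+(q_i-1)z)/q_i$ and off-diagonal entries $(1-z)/q_i$. Consequently $|T_z(y,x)|^2=A\cdot S_z(y,x)$, where
$$A=\prod_i\frac{1+(q_i-1)e^{-2r}}{q_i}$$
and $S_z$ is the stochastic matrix
$$S_z=\bigotimes_i(\rho_iI+(1-\rho_i)E_i),\qquad1-\rho_i=\frac{|1-z|^2}{1+(q_i-1)|z|^2}.$$
Hoeffding's lemma, applied to each factor of $A$, gives
$$\ln\sqrt A\le-rk^*+r^2n/4.\tag{2}$$

Let $J$ be the part of the circle where $\pi/4\le|\arg z|\le\pi/2$. On $J$ we have $1/2\le|1-z|^2\le1+|z|^2$. Thus $0\le\rho_i\le1-1/(2q)$ there, and Fact 2.5 applies to $S_z$.

*A mean value inequality.* Let $F$ be a polynomial of degree at most $k$. Then $\ln|w^kF(1/w)|$ is subharmonic in the disc $|w|\le e^r$. The Poisson inequality at $w=1$ gives
$$\ln|F(1)|\le kr+\int\ln|F(z)|\,d\omega(z),\tag{3}$$
where $\omega$ is a fixed probability measure on $|z|=e^{-r}$. Its density with respect to normalized arc length is at least $(e^r-1)/(e^r+1)\ge r/3$. In particular $\omega(J)\ge r/12$.

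*Choosing the signs.* Extend $\xi$ by zero outside $X$, and define
$$M(z)=\max_y\frac{|T_z\xi(y)|}{\sqrt{A\,(S_z\mathbf 1_X)(y)}},$$
where $0/0=0$. For random signs, each numerator is the modulus of a Rademacher sum. The denominator is the Euclidean norm of its coefficient vector. So the expectation of $M(z)$ is $O(\sqrt{\ln N})$ for every $z$. Fix $\xi$ with $\int M\,d\omega=O_q(\sqrt n)$.

*Bounding the correlation.* Let $f$ be as in the statement, and set $F(z)=\mathbf E[f\,T_z\xi]$. This polynomial has degree at most $k$, and $F(1)$ is the quantity to be bounded. By Cauchy–Schwarz,
$$|F(z)|\le M(z)\sqrt A\,\big(2\langle|f|,S_z\mathbf 1_X\rangle\big)^{1/2}.$$
The inner product is always at most $2$. On $J$, Fact 2.5 and the bound $\|f\|_2\le2\sqrt K$ improve this to
$$2\sqrt K\,\tau^{-1/2-\zeta}=2e^{3\gamma n/2-\zeta n/50}\le2e^{-48rn}.$$
Substitute these estimates and (2) into (3), and apply Jensen's inequality to $\ln M$. We obtain
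$$\ln|F(1)|\le\ln O_q(\sqrt n)+(k-k^*)r+\frac{r^2n}4-\frac r{12}\cdot24rn.$$
Since $k-k^*\le\gamma n\le rn/4$, the last three terms sum to at most $-3r^2n/2=-3\gamma n$. □

*Proof of Theorem 3.1.* Suppose that $\mathcal K$ $(\tau/8)$-shatters a set $X$ of size $\lceil e^{-2\gamma n}N/\tau\rceil$. Choose a witness $f\in\mathcal K$ for each sign pattern.

Call $\lfloor(f-K)_+\rfloor$ the *peak* of $f$. It takes values in $\{0,\dots,N\}$ and is non-zero at no more than $N/K$ points. For large $n$, the number of possible peaks is therefore at most
$$(N+1)^{2N/K}\le2^{|X|/2}.$$
So at least $2^{|X|/2}$ patterns have witnesses with a common peak. Since $H(0.1)<1/2$, Fact 2.4(ii) gives a set $X'\subseteq X$ with $|X'|\ge|X|/10$ on which these patterns take all possible values.

Let $\xi$ be the signs supplied by Lemma 3.2 for $X'$. Among the witnesses with the common peak, take one for $\xi$ and one for $-\xi$, and let $f$ be their difference. Then $\|f\|_1\le2$ and $\|f\|_\infty\le K+1$. Also $\xi_xf(x)\ge\tau/4$ on $X'$. Hence
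$$\frac1N\sum_{x\in X'}\xi_xf(x)\ge\frac{e^{-2\gamma n}}{40},$$
which contradicts Lemma 3.2 for large $n$.

Fact 2.3 now gives a net of logarithmic size $O_q(n^2)e^{-2\gamma n}N/\tau$. For large $n$ this is at most $e^{-\gamma n}N/\tau$. □

## 4 Non-uniform k-wise Independence

### 4.1 A Robust Characterization

The next bound supplements the low-weight Fourier coefficients with a list of truncated moments.

**Lemma 4.1.** *Let $\mu$ have density $\psi\ge1/R$, and let $\mathcal N$ be a finite $(L-1)$-net of $\mathcal K_\mu$. Every distribution $D$ satisfies*
$$\Delta(D,\mathcal D_k(\mu))\le\sqrt{2LR}\,\|\Pi(\varphi-\psi)\|_2+\max_{g\in\mathcal N}\big(\mathbf E_D\min(g,L)-\mathbf E_\mu g\big).$$

*Proof.* Let $f$ be optimal in Lemma 2.1, and choose $g\in\mathcal N$ with $\|f-g\|_\infty\le L-1$. Pointwise,
$$\min(f,1)\le(f-g)+\min(g,L).$$
Indeed, the right side equals $f$ where $g\le L$, and it is at least $1$ elsewhere. Therefore
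$$\mathbf E_D\min(f,1)-\mathbf E_\mu f\le\langle\varphi-\psi,f-g\rangle+\mathbf E_D\min(g,L)-\mathbf E_\mu g.$$
Finally, $f-g\in\mathcal F_k$ and $\|f-g\|_2^2\le\|f-g\|_\infty\|f-g\|_1\le2LR$. □

### 4.2 Testing Algorithm and its Analysis

*Proof of Theorem 1.1(a).* Put $\Lambda=\ln(2/p)$. We prove the bound
$$O_q\big(Ne^{-c_0n/\Lambda}/\epsilon^3\big)\tag{4}$$
for a sufficiently small $c_0=c_0(q)\le10^{-3}$. This suffices because $N\le q^n$ and $\Lambda\le2\ln(1/p)$.

Learning $D$ with $O(N/\epsilon^2)$ samples already meets (4) if $n/\Lambda=O_q(1)$ or $\epsilon<e^{-c_0n/\Lambda}$. So assume that $n/\Lambda$ is large in terms of $q$ and that $\epsilon\ge e^{-c_0n/\Lambda}$.

*The marginals.* If the marginals are prescribed, let $\mu$ be their product. Otherwise let $\mu$ be the product of the empirical marginals from $O(e^{2n/5}\ln(nq)/p)$ samples, and reject if some empirical marginal probability is below $p/2$. Since $1/p\le e^{n/10}$, this step takes $O_q(Ne^{-n/10})$ samples.

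By the Chernoff bound, with probability $0.99$ a yes-instance passes this step and satisfies
$$D\in\mathcal D_k(\nu),\qquad|\nu_i(a)/\mu_i(a)-1|\le e^{-n/5}\quad\text{for all }i,a.\tag{5}$$
It remains to accept under (5) and to reject when $\Delta(D,\mathcal D_k(\mu))>\epsilon$. Under (5), we have $|\nu/\mu-1|\le2ne^{-n/5}$ pointwise, and Lemma 2.2 gives $\Delta(D,\mathcal D_k(\mu))\le\epsilon/4$.

Let $\psi$ be the density of $\mu$, and set
$$\eta=\gamma/10,\quad s=\lceil\eta n/\Lambda\rceil,\quad R=e^{3\eta n},\quad L=2R\tau+1,\quad b=\sqrt Ne^{-0.16n},\quad\rho=e^{-n/20}.$$
Call coordinate $i$ *unbalanced* if $|q_i\mu_i(a)-1|>\eta$ for some letter $a$. The algorithm is given in Figure 1.

> **Test-All-k**$(D,k,\mu,\epsilon)$. Carry out the first step that applies.
>
> 1. If $k\le k^*-\gamma n$, run the plug-in test.
> 2. If at least $s$ coordinates are unbalanced, run the plug-in test.
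> 3. If $k\ge k^*+\gamma n$, run the test of Lemma 2.9 with parameters $b,\rho$.
> 4. Otherwise run the collision test with parameters $\psi,b,\rho$, and fix a smallest $(L-1)$-net $\mathcal N$ of $\mathcal K_\mu$. **Reject** if the collision test rejects, or if the empirical mean of $\min(g,L)$ exceeds $\mathbf E_\mu g+\epsilon/2$ for some $g\in\mathcal N$. Otherwise **accept**.

*Figure 1: Algorithm for testing k-wise independence for every k.*

*Step 1.* By (1) and Lemma 2.7, $O(Ne^{-2\gamma^2n}/\epsilon^2)$ samples suffice. In all later steps $k\ge0.49n\ge s$.

*Step 2.* Choose a set $I$ of $s$ unbalanced coordinates. Each $i\in I$ has a letter $a_i$ with $\mu_i(a_i)\ge1/q_i+\eta/q^2$. Under (5), these coordinates are fully independent, and $\nu_i(a_i)\ge1/q_i+\eta/(2q^2)$. Let
$$T=\Big\{x:\ \#\{i\in I:x_i=a_i\}\ge\sum_{i\in I}\frac1{q_i}+\frac{\eta s}{4q^2}\Big\}.$$
By Hoeffding's inequality, both $|T|/N$ and $D(\Omega\setminus T)$ are at most $\exp(-\eta^2s/(8q^4))$. For small $c_0$, this is at most $e^{-2c_0n/\Lambda}\le\epsilon/200$. Lemma 2.7 gives (4).

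*The collision test in Steps 3 and 4.* There are now at most $\eta n/\Lambda$ unbalanced coordinates. Each contributes a factor in $[e^{-\Lambda},e^\Lambda]$ to $\psi$. Every other coordinate contributes a factor in $[e^{-2\eta},e^{2\eta}]$. Thus $\psi$, and the density of every projection of $\mu$, lies in $[1/R,R]$.

Under (5), projecting to $k$ coordinates shows that $\max_xD(x)\le2R\,2^{-k}\le e^{-0.32n}$. Hence $\|\varphi\|_2\le b$. Also,
$$\|\Pi(\varphi-\psi)\|_2=\|\Pi(N\nu-\psi)\|_2\le2nRe^{-n/5}\le\rho/2.$$
So the acceptance conditions of Lemma 2.8 hold. The collision test uses $O(Ne^{-0.06n})$ samples.

*Step 3.* Since $\rho\le\epsilon/4$, the bound (4) follows from (1) and Lemma 2.9.

*Step 4.* We have $\mathcal K_\mu\subseteq R\mathcal K$. Scale the net of Theorem 3.1 by $R$, and choose a member of $\mathcal K_\mu$ from each ball of radius $R\tau$ that meets $\mathcal K_\mu$. This is a $2R\tau$-net, so
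$$\ln|\mathcal N|\le h:=e^{-\gamma n}N/\tau.$$
Compute the empirical means from
$$m=CLh/\epsilon^2=O(Ne^{-0.7\gamma n}/\epsilon^2)$$
samples, where $C$ is a large constant.

Under (5), each $g\in\mathcal N$ satisfies
$$\mathbf E_D\min(g,L)\le\mathbf E_Dg=\mathbf E_\nu g\le\mathbf E_\mu g+\epsilon/4.$$
The variable $\min(g,L)$ lies in $[0,L]$ and has variance at most $2L$. By Bernstein's inequality, $g$ causes rejection with probability $\exp(-\Omega(m\epsilon^2/L))$. A union bound over $\mathcal N$ proves completeness.

Now suppose that $\Delta(D,\mathcal D_k(\mu))>\epsilon$. If $\|\Pi(\varphi-\psi)\|_2>\rho$, the collision test rejects. Otherwise, since $\rho\sqrt{2LR}\le3Re^{-n/25}\le\epsilon/4$, Lemma 4.1 gives $g\in\mathcal N$ with
$$M:=\mathbf E_D\min(g,L)\ge\mathbf E_\mu g+3\epsilon/4.$$
The mean $M$ exceeds the rejection threshold by at least $\epsilon/4$. Because $\mathbf E_\mu g\le1$, it also exceeds the threshold by at least $M\epsilon/7$. The variance of $\min(g,L)$ is at most $LM$. By Chebyshev's inequality, the test fails to reject with probability at most $28L/(m\epsilon^2)$, which is small. □

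*Proof of Theorem 1.1(b).* In every sample, replace each coordinate independently by a uniform letter with probability $\epsilon/(2n)$. This preserves $k$-wise independence and moves the distribution by at most $\epsilon/2$. All marginal probabilities become at least $p=\epsilon/(2nq)$. Apply part (a) with distance parameter $\epsilon/2$. □

## 5 Uniform k-wise Independence over the Boolean Cube

Throughout this section $\Omega=\{0,1\}^n$, addition is modulo $2$, and $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. The $k$-wise uniform densities are the functions $1+g$ with $g\in\mathcal V$ and $g\ge-1$. We may assume that $n$ is large. The hypothesis $B\le N^{3/4}$ then implies $k\ge3n/4$.

### 5.1 The Upper Bound

The following eigenvalue argument goes back to Friedman [11].

**Lemma 5.1.** *If $1+g$ is a $k$-wise uniform density and $k\ge3n/4$, then $\|g\|_2^2\le2$.*

*Proof.* Write $\varphi=1+g$, and let $x^{(i)}$ be $x$ with bit $i$ flipped. Then
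$$0\le\sum_i\mathbf E[\varphi(x)\varphi(x^{(i)})]=\sum_S(n-2|S|)\langle\varphi,\chi_S\rangle^2\le n-\frac n2\|g\|_2^2.\qquad\square$$

Theorem 1.2(a) follows from Lemma 2.9 with $b=2$ and $\rho=\epsilon/4$.

### 5.2 Warm-up: Hiding a Random Patch

For a function $\varphi$, let $\mathsf P(\varphi)$ be the law of independent Poisson counts with means $m\varphi(x)_+/N$. If $\varphi$ is random, the same notation denotes the mixture.

Suppose that $\varphi\ge0$, $\mathbf E\varphi=1+o(1)$ and $m\to\infty$. With probability $1-o(1)$, these counts supply at least $m/4$ independent samples from the normalized distribution. It is therefore enough to prove lower bounds in the Poisson model.

For a fixed $\psi>0$, let $\mathcal L_f$ be the likelihood ratio of $\mathsf P(\psi+f)$ to $\mathsf P(\psi)$. Whenever $\psi+f$ and $\psi+f'$ are non-negative, a direct calculation gives
$$\mathbf E_{\mathsf P(\psi)}[\mathcal L_f\mathcal L_{f'}]=\exp\big(m\,\mathbf E[ff'/\psi]\big).\tag{6}$$

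A *patch of density $\theta$* is a random function $\mathsf e$ with independent values. Each value is $1/5$ with probability $\theta/2$, is $-1/5$ with probability $\theta/2$, and is $0$ otherwise. The next lemma is a sparse form of Paninski's argument [15].

**Lemma 5.2.** *If $\psi\ge1/2$ and $m\le N$, then*
$$\Delta(\mathsf P(\psi+\mathsf e),\mathsf P(\psi))^2\le\exp(\theta^2m^2/N)-1.$$

*Proof.* Both laws are products over $x$. By (6), the $\chi^2$ divergence at $x$ is $\theta^2(\cosh w-1)$, where $w=m/(25N\psi(x))\le m/N$. This is at most $\theta^2m^2/N^2$. Now use that $1+\chi^2$ is multiplicative and that $\Delta^2\le\chi^2$. □

We also need to pass from uniform marginals to arbitrary ones. Let $U$ be the uniform distribution, and suppose that each marginal of $D$ is within $\vartheta$ of uniform. Lemma 2.2, applied to a nearest member of $\mathcal D_k$, gives
$$\Delta(D,\mathcal D_k(U))\le(n+1)\Delta(D,\mathcal D_k)+n\vartheta.\tag{7}$$

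*The $\Omega(\sqrt N)$ bound.* Take $\theta=1$ and $\psi=1$. By Hoeffding's inequality, with probability $1-o(1)$,
$$\|(I-\Pi)\mathsf e\|_\infty\le n\sqrt{B/N}=o(1).$$
Testing against $\Pi\mathsf e$, which is orthogonal to $\mathcal V$, then gives $\|\mathsf e-g\|_1\ge1/5-o(1)$ for all $g\in\mathcal V$.

With probability $1-o(1)$, the total mass and the marginals of $1+\mathsf e$ are within $n/\sqrt N$ of their uniform values. By (7), its normalization is $\Omega(1/n)$-far from $\mathcal D_k$. Lemma 5.2 shows that distinguishing it from $U$ takes $\Omega(\sqrt N)$ samples.

It remains to prove the bound $\Omega(B^{1-\delta})$ when $\sqrt N\le B\le N^{3/4}$. We assume this from now on and set $m=B^{1-\delta}$.

### 5.3 The Reproducing Kernel

Define
$$\kappa_x(y)=\frac1B\sum_{|S|>k}\chi_S(x+y).$$
Then $\kappa_x\in\mathcal V$, $|\kappa_x|\le1$ and $\sum_x\kappa_x=0$. Moreover,
$$\kappa_x(x)=1,\qquad\|\kappa_x\|_2^2=1/B,\qquad\langle g,\kappa_x\rangle=g(x)/B\quad\text{for }g\in\mathcal V.\tag{8}$$
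Let $\Gamma=\{z:\min(|z|,n-|z|)\le50\ln n\}$, where $|z|$ is the Hamming weight. Note that $0\in\Gamma$ and $|\Gamma+\Gamma|=N^{o(1)}$.

**Lemma 5.3.** *If $y\ne x$, then $|\kappa_x(y)|\le0.81$. If $x+y\notin\Gamma$, then $|\kappa_x(y)|\le n^{-2}$.*

*Proof.* Put $d=n-k-1$, $\beta=d/n\le1/4$ and $z=x+y$. Since $\sqrt N\le B\le2^{H(\beta)n}$, we have $\beta\ge0.11$. Taking complements of sets gives
$$B|\kappa_x(y)|=\Big|\sum_{|T|\le d}\chi_T(z)\Big|.$$

If $z_i=1$, pair $T$ with $T\triangle\{i\}$. All but $\binom{n-1}d$ terms cancel. Since $B\ge\binom{n-1}d+2\binom{n-1}{d-1}$, we get $|\kappa_x(y)|\le(1-\beta)/(1+\beta)\le0.81$.

For the second bound, form $j=\min(|z|,n-|z|)$ disjoint pairs of coordinates, each containing a one and a zero of $z$. If $T$ contains exactly one element of some pair, swap the elements of the first such pair. This preserves $|T|$ and changes the sign, so these terms cancel.

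With $\lambda=\beta/(1-\beta)$, the number of remaining sets is at most
$$\lambda^{-d}(1+\lambda^2)^j(1+\lambda)^{n-2j}=2^{H(\beta)n}\big(1-2\beta(1-\beta)\big)^j\le(n+1)Be^{-\beta j}.$$
For $j>50\ln n$, this is at most $Bn^{-2}$. □

### 5.4 The Hard Distributions

**The patch.** Let $\mathsf e$ be a patch of density $\theta=B/(n^4N)$. Let $X$ be its support, and let $X^+$ be the set where it is positive. Let $Y$ consist of those $x\in X^+$ for which no other point of $X$ lies in $x+\Gamma+\Gamma$. Each set $y+\Gamma$ then contains at most one point of $Y$.

**Lemma 5.4.** *With probability $1-o(1)$, the following hold.*

1. $|X|\le2\theta N$ *and* $|X^+\setminus Y|\le BN^{-1/5}$.
2. *The matrix $(\kappa_x(x'))_{x,x'\in X}$ has norm at most $n$. Equivalently, $\sum_{x\in X}\kappa_x\otimes\kappa_x\preceq(n/B)I$ on $\mathcal V$.*
3. *For every $y$, we have $\sum_{x\in X\setminus(y+\Gamma)}\kappa_x(y)^2\le n^{-3}$.*

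*Proof.* The size of $X$ is concentrated about $\theta N$. The expectation of $|X^+\setminus Y|$ is at most $\theta^2N|\Gamma+\Gamma|\le BN^{-1/4+o(1)}$. This proves the first item.

By (8), each operator $B\kappa_x\otimes\kappa_x$ has norm $1$, and their sum over all $x$ is $(N/B)I$. Their sum over $X$ therefore has expectation $n^{-4}I$. Fact 2.6 gives the second item.

For the third item, multiply the sum by $n^4$. Its terms and its expectation are then at most $1$. Apply Fact 2.6 in dimension one, and take a union bound over $y$. □

**The coefficients.** Let $t=\lceil5/\delta\rceil$ and $\sigma=n^{-2}$. Let $G$ be the centered Gaussian law of standard deviation $\sigma$, conditioned on $[-1,1]$.

**Lemma 5.5.** *There is a law $G'$ on $[-1.1,1.1]$ that has the same first $t$ moments as $G$ and an atom of mass $\pi_0=\Omega_t(n^{-2t})$ at $-1.1$.*

*Proof.* Let $P_j$ be the Legendre polynomials. On $[-\sigma,\sigma]$ define
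$$\ell(a)=\frac1\sigma\sum_{j=0}^t\Big(j+\frac12\Big)P_j(-1.1/\sigma)P_j(a/\sigma).$$
By orthogonality, $\int_{-\sigma}^{\sigma}\ell f=f(-1.1)$ for every polynomial $f$ of degree at most $t$. Also $|\ell|=O_t(\sigma^{-t-1})$, whereas the density of $G$ is at least $1/(5\sigma)$ on this interval.

Take $\pi_0$ to be a sufficiently small multiple of $\sigma^t$. Subtract $\pi_0\ell$ from the density of $G$ on $[-\sigma,\sigma]$, and add an atom of mass $\pi_0$ at $-1.1$. □

**The yes-instance.** Let $u=\frac1{n\sqrt B}\sum_{|S|>k}g_S\chi_S$, where the $g_S$ are independent standard Gaussians, independent of $\mathsf e$. Put
$$\varphi_{\rm yes}=1+u.$$
Each $u(y)$ has variance $n^{-2}$. Hence $\|u\|_\infty\le1/50$ with probability $1-o(1)$, and in that case $\varphi_{\rm yes}$ is a $k$-wise uniform density.

**The no-instance.** Condition on a patch that satisfies Lemma 5.4. The covariance operator of $u$ is $I/(n^2B)$. By item 2, it dominates $\sigma^2\sum_{x\in Y}\kappa_x\otimes\kappa_x$. Thus, in distribution,
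$$u=u_0+\sum_{x\in Y}a_x\kappa_x.\tag{9}$$
Here the $a_x$ are independent centered Gaussians of variance $\sigma^2$, and $u_0$ is an independent centered Gaussian element of $\mathcal V$. Each $u_0(y)$ has variance at most $n^{-2}$, so $\|u_0\|_\infty\le1/50$ with probability $1-o(1)$.

Now draw the $a_x$ independently from $G'$ instead, and put
$$w=u_0+\sum_{x\in Y}a_x\kappa_x,\qquad\varphi_{\rm no}=1+\mathsf e+w.$$

**Lemma 5.6.** *Fix a patch satisfying Lemma 5.4 and a function $u_0$ with $\|u_0\|_\infty\le1/50$. Let $(a_x)_{x\in Y}$ be any independent mean-zero variables in $[-1.1,1.1]$. With probability $1-e^{-\Omega(n^3)}$,*
$$\Big|\sum_{x\in Y\setminus(y+\Gamma)}a_x\kappa_x(y)\Big|\le\frac1{50}\quad\text{for all }y.\tag{10}$$
*When (10) holds, $1+\mathsf e+u_0+\sum_{x\in Y}a_x\kappa_x\ge1/20$ everywhere. This remains true if one coefficient is changed to any value in $[-1.1,1.1]$.*

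*Proof.* Inequality (10) follows from item 3 of Lemma 5.4, Hoeffding's inequality and a union bound.

At any point $y$, the function $u_0$ and the sum in (10) together contribute at most $0.04$ in absolute value. There are three cases.

- If $y\in Y$, then $\mathsf e(y)=0.2$. The value is at least $1+0.2-1.1-0.04=0.06$.
- If $y+\Gamma$ contains a point of $Y$ other than $y$, then $\mathsf e(y)=0$ by the definition of $Y$. The value is at least $1-1.1\cdot0.81-0.04>0.06$.
- If $y+\Gamma$ misses $Y$, the value is at least $1-0.2-0.04$.

Changing one coefficient alters the sum in (10) by at most $2.2n^{-2}$ and leaves the other estimates valid. □

### 5.5 Indistinguishability and Distance

**Lemma 5.7.** $\Delta(\mathsf P(\varphi_{\rm yes}),\mathsf P(\varphi_{\rm no}))=o(1)$.

*Proof.* Since $m\le B\le N^{3/4}$,
$$\theta^2m^2/N\le n^{-8}B^4/N^3\le n^{-8}.$$
Lemma 5.2, applied conditionally on $u$, lets us replace $1+u$ by $1+\mathsf e+u$ at a cost of $o(1)$.

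Next use (9), and condition on $\mathsf e$ and $u_0$ as in Lemma 5.6. Replacing the Gaussian coefficients by samples of $G$ costs $Ne^{-\Omega(n^4)}$. We then change the laws of the coefficients from $G$ to $G'$, one at a time.

Consider the step for $x\in Y$. Condition on all the other coefficients, and let $\psi$ be the function obtained by setting $a_x=0$. Both $G$ and $G'$ have mean zero. By Lemma 5.6, except with probability $e^{-\Omega(n^3)}$, we have $\psi+a\kappa_x\ge1/20$ for all $|a|\le1.1$. In that case
$$Q:=m\,\mathbf E[\kappa_x^2/\psi]\le20m/B\le20N^{-\delta/2}.$$
By (6), the squared $L_2(\mathsf P(\psi))$ distance between the likelihood ratios of the two mixtures is
$$\sum_{j\ge0}\frac{Q^j}{j!}\big(\mathbf E_Ga^j-\mathbf E_{G'}a^j\big)^2\le4\sum_{j>t}\frac{(1.21Q)^j}{j!}=O_t(N^{-5/2}).$$
So each step costs $O_t(N^{-5/4})$ in statistical distance. There are at most $N$ steps. □

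**Lemma 5.8.** *With probability $1-o(1)$, the function $\varphi_{\rm no}$ is non-negative and has mean $1+o(1)$, and its normalization is $\Omega_t(n^{-2t-6})$-far from $\mathcal D_k$.*

*Proof.* Non-negativity follows from Lemma 5.6. We have $\mathbf Ew=0$ and $\|\mathsf e\|_1\le\theta\le N^{-1/4}$. Hence the normalized density is within $O(N^{-1/4})$ of $1+w$ in $L_1$. In particular, its marginals are within $O(N^{-1/4})$ of uniform. By (7), it suffices to prove
$$\|g-w\|_1=\Omega_t(n^{-2t-5})\qquad\text{for all }g\in\mathcal V\text{ with }g\ge-1.\tag{11}$$

For the analysis, draw $a_x$ from $G'$ at every point of $X^+$, although only the points of $Y$ enter $w$. Set
$$Z^*=\{x\in X^+:a_x=-1.1\},\qquad Z=Z^*\cap Y,\qquad v^*=\sum_{x\in Z^*}\kappa_x,\qquad v=\sum_{x\in Z}\kappa_x.$$

Before the conditioning on Lemma 5.4, which has probability $1-o(1)$, each point lies in $Z^*$ independently with probability $\theta\pi_0/2$. Thus $v^*(y)$ has mean zero and variance at most $1$, and its summands are bounded by $1$. Bernstein's inequality gives $\|v^*\|_\infty\le2n$ with probability $1-o(1)$.

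The concentration of $|Z^*|$, together with items 1 and 2 of Lemma 5.4, also gives
$$|Z|\ge\frac{\pi_0B}{4n^4},\qquad\|v-v^*\|_2^2\le\frac nB|Z^*\setminus Z|\le nN^{-1/5}.$$

By (10), we have $\|w\|_\infty\le1.14$, and $w(x)\le-1.06$ for $x\in Z$. For $g$ as in (11), identity (8) yields
$$\langle g-w,v\rangle=\frac1B\sum_{x\in Z}\big(g(x)-w(x)\big)\ge\frac{0.06\,\pi_0}{4n^4}.$$
On the other hand, Lemma 5.1 gives $\|g-w\|_2\le3$. Therefore
$$\langle g-w,v\rangle\le2n\|g-w\|_1+3\sqrt n\,N^{-1/10}.$$
Since $\pi_0=\Omega_t(n^{-2t})$, these two inequalities prove (11). □

*Proof of Theorem 1.2(b).* We have $2t+6\le18/\delta$. By Lemma 5.8, the no-instance is more than $n^{-20/\delta}$-far from $\mathcal D_k$ with probability $1-o(1)$. The yes-instance is $k$-wise uniform with probability $1-o(1)$.

A tester using at most $B^{1-\delta}/4$ samples would therefore distinguish the two Poisson laws with advantage $1/3-o(1)$. This contradicts Lemma 5.7. The bound $\Omega(\sqrt N)$ was proved in Section 5.2. □

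*Proof of Corollary 1.3.* Let $\alpha>\alpha_0$. Then $B\le N^{3/4}$ for large $n$, and $\sqrt N+B=N^{\max\{1/2,H(\alpha)\}+o(1)}$. Apply Theorem 1.2 with arbitrarily small fixed $\delta$.

Now let $0<\alpha\le\alpha_0$. Fix $\alpha'\in(\alpha_0,1)$ and put $n'=\lfloor k/\alpha'\rfloor$, so that $k\le n'\le n$ for large $n$. Appending $n-n'$ independent uniform bits preserves $k$-wise uniformity. By projection, it does not decrease the distance to $k$-wise uniformity.

The first part, applied in dimension $n'$, therefore gives the lower bound $2^{(H(\alpha')-o(1))n'}$. Letting $\alpha'$ decrease to $\alpha_0$ completes the proof. □
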